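\documentclass{article}
\usepackage{times}
\usepackage[margin=1.2in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Real}{\mathbb R}
\newcommand{\ind}[1]{1_{\{#1\}}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}

\newtheorem{thm}{Theorem}

\title{On the Stability of Random Layers, One Neuron at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In this note we give a short proof of the theorem of \citet{GSB14} that a network layer with random Gaussian weights preserves the metric of its input. We replace the neurons, one after the other, by random linear functions. The argument needs no covering numbers, symmetrization, contraction principle or Slepian's lemma; its tools are Jensen's inequality and the bounded differences inequality. It also proves more: for data of Gaussian mean width $\omega(K)$, distortion $\delta$ is reached with $O(\delta^{-3}\omega(K)^2)$ neurons. The original proof requires $\delta^{-6}$, and the exponent $3$ is the best possible.
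\end{abstract}

\section{Introduction}

Random weights offer a tractable model for what the layers of a deep neural network (DNN) do to their input. The main theorem of \citet[Theorem~1]{GSB14} states that the pattern of active neurons in a Gaussian layer encodes all the distances in the data, once the number of neurons is proportional to the squared Gaussian mean width. In this work we prove this theorem from first principles. The difficulty is that the pattern is a discontinuous function of the input, while the estimate has to hold for infinitely many inputs at once.

The proofs we know of all treat a finite net first, and then control the sign changes near its points. \citet{GSB14} derive their theorem from \citet{PV14}, who reach distortion $\delta$ with $O(\delta^{-6}\omega(K)^2)$ neurons. That proof combines Sudakov minoration, a softened Hamming distance, and an embedding into $\ell_1$, which in turn rests on symmetrization, contraction and Gaussian concentration. \citet{OR15} lower the factor $\delta^{-6}$ to $\delta^{-4}\log(1/\delta)$, and to $\delta^{-4}$ with an additional sketching step. Theirs is the most direct published argument known to us. It uses Sudakov minoration, union bounds over the net, estimates of Gaussian order statistics, Slepian's lemma and Gaussian concentration. \citet{BL15} obtain $\delta^{-3}$ through the majorizing measure theorem, but for a different map, which first rounds the input to a net.

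Our proof has no net. It consists of one inequality for a single neuron, applied $m$ times. Two of its ingredients are borrowed. Replacing one summand at a time is the way contraction inequalities are proved \citep{LT91,MZ03,Maurer16}; the last of these works also bounds a norm by the mean modulus of a random linear form, much as we do. The observation that a sign change requires either a small margin or a large increment underlies \citep{PV14,OR15}, as well as the margin bounds of \citet{KP02}. What we add is to measure the margin at just one pair of points, the maximizer of the remaining summands, and to use the reciprocal of this margin as a random slope.

\section{Stable Embedding by a Random Layer}
\label{sec:model}

Let the data lie in a nonempty set $K\subset\mathbb S^{n-1}$, and let $\bg$ be a standard Gaussian vector in $\Real^n$. The Gaussian mean width and the normalized geodesic distance are
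\[
\omega(K):=E\sup_{\bx,\by\in K}\ip{\bg}{\bx-\by},
\qquad
\theta(\bx,\by):=\frac1\pi\arccos\ip{\bx}{\by}.
\]
A layer maps $\bx$ to $f(\M\bx)$, with $f$ applied to each entry. All we require of the activation function is that $f(a)>0$ if and only if $a>0$. This holds for every semi-truncated linear function in the sense of \citet{GSB14}, and in particular for the rectified linear unit $\rho(a)=\max(a,0)$. The distance $d$ between two output vectors is the fraction of coordinates in which exactly one of them is positive.

\begin{thm}
\label{thm:layer}
Let $K$ and $f$ be as above, let $0<\delta<1$, and let $\sqrt m\,\M\in\Real^{m\times n}$ have i.i.d.\ standard normal entries. If $m\ge C\delta^{-3}\omega(K)^2$, where $C=2\cdot10^4$, then with probability at least $1-2\exp(-\delta^2m/2)$,
\begin{equation}
\label{eq:main}
\big|d(f(\M\bx),f(\M\by))-\theta(\bx,\by)\big|\le\delta,\qquad\forall\,\bx,\by\in K.
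\end{equation}
\end{thm}

Since $\norm{\bx-\by}_2=2\sin(\pi\theta/2)$, we have $2\theta\le\norm{\bx-\by}_2\le\pi\theta$. Hence \eqref{eq:main} gives
\[
\tfrac1\pi\norm{\bx-\by}_2-\delta\;\le\;d(f(\M\bx),f(\M\by))\;\le\;\tfrac12\norm{\bx-\by}_2+\delta,
\]
and $2\sin(\pi d/2)$ recovers the Euclidean distance to within $\pi\delta$. This is the relation written $\norm{\bx-\by}_2\simeq d(f(\M\bx),f(\M\by))$ by \citet{GSB14}. Its quantitative forms, \citep[Theorem~1]{GSB16} and \citep[Theorem~1.5]{PV14}, assert \eqref{eq:main} with $\delta^{-6}$ in place of $\delta^{-3}$, so they are contained in Theorem~\ref{thm:layer}.

Passing to the closure of $K$ does not change $\omega(K)$, so we take $K$ to be compact.\footnote{The suprema in Section~\ref{sec:layer} are then Borel measurable. Each is the supremum of a continuous function plus a function of finitely many signs. The event that it exceeds a given level is thus the projection of a finite union of sets of the form open $\cap$ closed in a Euclidean space, and is therefore $\sigma$-compact.}

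\section{Linearization of a Single Neuron}
\label{sec:neuron}

For a neuron with weights $\bg$, let
\[
h(\bx,\by):=\big|\ind{\ip{\bg}{\bx}>0}-\ind{\ip{\bg}{\by}>0}\big|
\]
indicate that it separates $\bx$ from $\by$. The projection of $\bg$ onto a plane containing $\bx$ and $\by$ has a uniformly distributed direction, and the separating directions form two arcs of angle $\pi\theta(\bx,\by)$ each. This gives the classical identity $Eh=\theta$. As $h$ obeys the triangle inequality, so does $\theta$. We fix a sign $\sigma\in\{-1,1\}$ and write the error of the neuron as
\[
X(\bt):=\sigma\big(h(\bx,\by)-\theta(\bx,\by)\big),\qquad \bt=(\bx,\by)\in K\times K\subset\Real^{2n}.
\]
All suprema over $\bt$ are taken over $K\times K$.

We compare $X$ with a linear function whose slope is random. Put $\tau=\delta/8$ and
\[
r(a):=6+\frac1{\max(|a|,\tau)},\qquad \bz:=r(\gamma)\,\bq,
\]
where $\gamma\in\Real$ and $\bq\in\Real^{2n}$ are independent standard Gaussians. The density of $|\gamma|$ is less than $1$, and therefore
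\begin{equation}
\label{eq:moments}
P(|\gamma|\le\tau)\le\tau,
\qquad
E\,r(\gamma)^2\le72+2\int_0^\infty\frac{da}{\max(a,\tau)^2}=72+\frac4\tau\le\frac{16}\tau.
\end{equation}
In the next theorem, $A$ stands for the contribution of all the other neurons.

\begin{thm}
\label{thm:neuron}
For every deterministic bounded $A:K\times K\to\Real$ for which the first supremum below is measurable,
\begin{equation}
\label{eq:neuron}
E\sup_{\bt}\big[A(\bt)+X(\bt)\big]\;\le\;2\tau+E\sup_{\bt}\big[A(\bt)+3\ip{\bz}{\bt}\big].
\end{equation}
\end{thm}

{\it Proof:} Let $\eta>0$ and choose $\bs=(\bu,\bv)\in K\times K$ with $A(\bs)\ge\sup A-\eta$. Note that $\bs$ does not depend on $\bg$. We bound $X$ by rectified linear functions of $\bt-\bs$, and then remove the rectifiers.

Split $\bg=\gamma_\bu\bu+\bg^\perp$, where $\gamma_\bu=\ip{\bg}{\bu}$, and set $\bw_\bu=-\mathrm{sign}(\gamma_\bu)\,r(\gamma_\bu)\,\bg^\perp$. Suppose that $h(\bx,\bu)=1$ and $|\gamma_\bu|>\tau$. Then $0\ge\ip{\bg}{\bx}/\gamma_\bu=\ip{\bu}{\bx}+\ip{\bg^\perp}{\bx-\bu}/\gamma_\bu$. Since $r(\gamma_\bu)\ge1/|\gamma_\bu|$, it follows that
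\[
1-\norm{\bx-\bu}_2\;\le\;\ip{\bu}{\bx}\;\le\;-\ip{\bg^\perp}{\bx-\bu}/\gamma_\bu\;\le\;\rho(\ip{\bw_\bu}{\bx-\bu}).
\]
Together with $\theta(\bx,\bu)\le\frac12\norm{\bx-\bu}_2$, this shows that in all cases
\begin{equation}
\label{eq:flip}
h(\bx,\bu)+\theta(\bx,\bu)\;\le\;\ind{|\gamma_\bu|\le\tau}+\rho(\ip{\bw_\bu}{\bx-\bu})+\tfrac32\norm{\bx-\bu}_2 .
\end{equation}
The same holds with $\by,\bv$ in place of $\bx,\bu$. By the triangle inequality, $X(\bt)-X(\bs)$ is at most the sum of the two left-hand sides. Moreover, as $r\ge6$,
\[
\tfrac32\big(\norm{\bx-\bu}_2+\norm{\by-\bv}_2\big)\;\le\;\tfrac3{\sqrt2}\norm{\bt-\bs}_2\;\le\;\tfrac6{\sqrt{2\pi}}\norm{\bt-\bs}_2\;\le\;E\rho(\ip{\bz}{\bt-\bs}).
\]
Writing $\bz'=(\bw_\bu,\mathbf 0)$ and $\bz''=(\mathbf 0,\bw_\bv)$, we obtain for every $\bt$
\begin{equation}
\label{eq:three}
X(\bt)\;\le\;b+\rho(\ip{\bz'}{\bt-\bs})+\rho(\ip{\bz''}{\bt-\bs})+E\rho(\ip{\bz}{\bt-\bs}),
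\end{equation}
where $b=X(\bs)+\ind{|\gamma_\bu|\le\tau}+\ind{|\gamma_\bv|\le\tau}$. By $EX(\bs)=0$ and \eqref{eq:moments}, we have $Eb\le2\tau$.

Now consider the convex function $\Phi(\bw)=\sup_{\bt}[A(\bt)+3\ip{\bw}{\bt-\bs}]$ on $\Real^{2n}$. For all $\bt$ and $\bw$,
\begin{equation}
\label{eq:relu}
A(\bt)+3\rho(\ip{\bw}{\bt-\bs})\;\le\;\Phi(\bw)+\eta .
\end{equation}
Indeed, if the inner product is positive this follows from the definition of $\Phi$, and otherwise from $A(\bt)\le A(\bs)+\eta\le\Phi(\bw)+\eta$. Adding $A(\bt)/3$ to each of the last three terms of \eqref{eq:three} and applying \eqref{eq:relu}, we get
\begin{equation}
\label{eq:phi}
\sup_{\bt}\big[A(\bt)+X(\bt)\big]\;\le\;b+\eta+\tfrac13\big(\Phi(\bz')+\Phi(\bz'')+E\Phi(\bz)\big).
\end{equation}

The vector $\bg^\perp$ is symmetric and independent of $\gamma_\bu$. Thus $\bz'$ is distributed as $\bP\bz$, where $\bP$ is the orthogonal projection onto $\bu^\perp\times\{\mathbf 0\}$. Since $\bP\bz=E[\bz\mid\gamma,\bP\bq]$, Jensen's inequality gives $E\Phi(\bz')\le E\Phi(\bz)$, and likewise $E\Phi(\bz'')\le E\Phi(\bz)$. The right-hand side of \eqref{eq:phi} therefore has mean at most $2\tau+\eta+E\Phi(\bz)$. As $E\ip{\bz}{\bs}=0$, this is the right-hand side of \eqref{eq:neuron} plus $\eta$, and $\eta$ was arbitrary. \hfill$\Box$

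\section{Linearization of the Entire Layer}
\label{sec:layer}

We now apply Theorem~\ref{thm:neuron} to each neuron in turn. To pass from means to probabilities we use the bounded differences inequality \citep{McDiarmid89}: if $Z$ is a measurable function of $m$ independent random vectors, and changing any one of them changes $Z$ by at most $1/m$, then $P(Z\ge EZ+\epsilon)\le\exp(-2m\epsilon^2)$ for all $\epsilon>0$.

\medskip
{\it Proof of Theorem~\ref{thm:layer}:} Let $X_i$ be the error $X$ of the neuron whose weights are the $i$-th row of $\sqrt m\,\M$. By the assumption on $f$,
\[
Z:=\sup_{\bx,\by\in K}\sigma\big(d(f(\M\bx),f(\M\by))-\theta(\bx,\by)\big)=\frac1m\sup_{\bt}\sum_{i=1}^mX_i(\bt).
\]
Let $\bz_i=r(\gamma_i)\bq_i$, $1\le i\le m$, be copies of $\bz$, independent of each other and of $\M$, and put
\[
H_k:=E\sup_{\bt}\Big[\sum_{i\le k}3\ip{\bz_i}{\bt}+\sum_{i>k}X_i(\bt)\Big],\qquad 0\le k\le m.
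\]
Condition on all the variables whose index is not $k$, and let $A$ be the sum of their terms. Theorem~\ref{thm:neuron} then gives $H_{k-1}\le2\tau+H_k$. Hence $m\,EZ=H_0\le2m\tau+H_m$.

Given the $\gamma_i$, the sum $\sum_i\bz_i$ is distributed as $(\sum_ir(\gamma_i)^2)^{1/2}\,\bq$. Also, $E\sup_{\bt}\ip{\bq}{\bt}=2E\sup_{\bx\in K}\ip{\bg}{\bx}=\omega(K)$. By Jensen's inequality and \eqref{eq:moments}, $H_m\le12\sqrt{m/\tau}\;\omega(K)$. With $\tau=\delta/8$ and $m\ge C\delta^{-3}\omega(K)^2$, we conclude that
\begin{equation}
\label{eq:mean}
EZ\;\le\;2\tau+\frac{12\,\omega(K)}{\sqrt{m\tau}}\;\le\;\frac\delta4+12\sqrt{\frac8C}\;\delta\;\le\;\frac\delta2 .
\end{equation}
Changing one row of $\M$ changes $Z$ by at most $1/m$, so $P(Z>\delta)\le\exp(-\delta^2m/2)$. Adding these probabilities for $\sigma=1$ and $\sigma=-1$ finishes the proof. \hfill$\Box$

\section{How Many Neurons Are Needed to Preserve the Metric}
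\label{sec:num}

The exponent in Theorem~\ref{thm:layer} can be read off \eqref{eq:moments}. The slope $r(\gamma)$ is of order $1/\tau$ only when the hyperplane passes very near the chosen point, so its second moment is of order $1/\tau$ rather than $1/\tau^2$. Using the worst-case slope throughout would turn the term $\omega(K)/\sqrt{m\tau}$ in \eqref{eq:mean} into $\omega(K)/(\tau\sqrt m)$, and $\delta^{-3}$ into $\delta^{-4}$. The usual recipe for margin bounds \citep{KP02}, which smooths the step function, symmetrizes, and invokes a contraction inequality, pays this worst-case slope. Theorem~\ref{thm:neuron} takes the place of all three steps, including the proof of the contraction inequality.

No smaller exponent is valid for all $K$. Building on \citet{DMS22}, \citet[Theorem~1.4]{DS25} show that there is an absolute constant $c>0$ with the following property. For every sufficiently small $\delta$ there are $n$ and $K\subset\mathbb S^{n-1}$ such that \eqref{eq:main} fails with probability at least $0.99$ whenever $m\le c\,\delta^{-3}w_*(K)^2$, where $w_*(K)=E\sup_{\bx\in K}|\ip{\bg}{\bx}|$. Since $\omega(K)\le2w_*(K)$, Theorem~\ref{thm:layer} shows that their example is a worst case, up to a constant factor. We are not aware of an earlier proof of this matching upper bound for arbitrary $K$.

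Particular data models may need fewer neurons. If $K$ is the unit sphere of a subspace, for example, then $O(\delta^{-2}\omega(K)^2)$ neurons suffice \citep{OR15}. Our argument sees $K$ only through its mean width and does not recover such refinements.

\section{Discussion and Conclusion}
\label{sec:conc}

We have derived the stability of a random Gaussian layer, with the optimal worst-case dependence on the distortion, from an inequality for one neuron. Earlier proofs control the margins at every point of a net simultaneously. Here each neuron is examined at a single pair of points, which is selected by the other summands and is thus independent of its weights. As a result, the margins only have to be estimated for one standard normal variable. We have dealt with the embedding theorem alone; the separate statements of \citet{GSB14} on input recovery and on covering numbers across layers are neither used nor reproved here.

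\end{document}
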